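# Global Convergence of Continual Learning in Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether catastrophic forgetting under sequential margin projections survives generic data and random initialization. We show that when a quadratic model is a harmonic function of its weights, every nontrivial projection increases the volume spanned by its neurons. This yields global convergence for two-layer networks with centered quadratic activation and width at least the input dimension, on almost every jointly separable dataset and from every full-rank initialization. Both conditions on the architecture are sharp: with one neuron fewer, or with an arbitrarily small centering error, an open set of datasets traps a whole ball of initializations. We also show that the known counterexample for squared linear models is unstable, and we extend the convergence results to regression.

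## 1 Introduction

A continual learner trains on one task at a time and hopes to end up solving all of them. If the tasks have a common solution and keep recurring, a basic question is whether repetition suffices to find one.

For linear models it does. Training amounts to projecting onto convex sets, and the iterates converge to their intersection (Evron et al., 2022, 2023). Beyond linear models, guarantees are known for quadratic networks in the kernel regime (Taheri et al., 2025) and for diagonal networks with Gaussian data and a specially designed regularizer (Karpel et al., 2026).

Our starting point is the work of Schliserman, Buzaglo, Evron, and Soudry (2026). They show that weakly regularized continual learning in a homogeneous network projects sequentially onto *nonconvex* margin sets. They prove convergence near a joint solution, using nonconvex projection theory (Lewis et al., 2009; Dao and Phan, 2019). They also exhibit a squared linear model that forgets forever, and suggest that a similar failure arises under random initialization.

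In that example, the weights needed for a joint solution start at zero and stay there. We therefore ask:

> *In which architectures does catastrophic forgetting survive generic data and a generic initialization?*

We answer this for the squared linear model, and for the two-layer networks

$$
f_c(x;\Theta)=\sum_{j=1}^{h}\Big(\langle\theta_j,x\rangle^2-c\,\|\theta_j\|^2\|x\|^2\Big),\qquad \Theta=(\theta_1,\dots,\theta_h)\in\mathbb R^{d\times h},\tag{1}
$$

with $d\ge3$ and $0<c<1/2$. The choice $c=1/d$ *centers* the activation. On the sphere $\|x\|^2=d$, it gives, up to scale, the network studied by Ben Arous et al. (2025) and Erba et al. (2025).

| | Width $h<d$ | Width $h\ge d$ |
|---|---|---|
| **Centered**, $c=1/d$ | robust failure with 2 tasks | **global convergence** |
| **Not centered**, $c\ne1/d$ | robust failure with 2 tasks | robust failure with 3 tasks |

*Table 1: Sequential projections in the network (1), for generic jointly separable data and a generic initialization.*

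Expressivity does not explain this table: a centered network of width $d-1$ represents the same functions as any wider one.

**Summary of contributions.**

1. We prove a volume law for sequential projections in harmonic quadratic models. It gives a global rate that does not depend on the number of tasks (Theorem 1 and Corollary 2).
2. We construct the robust failures in Table 1, on tasks that a single neuron separates (Theorem 3).
3. We prove that full-rank iterates in a harmonic model either converge or diverge in norm, under any ordering (Theorem 4).
4. We exclude divergence for squared linear models on all data, and for centered networks on almost all data (Theorem 5).
5. We extend global convergence to continual regression (Theorem 6).

## 2 Continual Classification in Quadratic Models as Volume Expansion

**Notation.** For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$.

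**Models.** A *quadratic model* has the form

$$f(x;\Theta)=\langle A(x),P\rangle,\qquad P=\Theta\Theta^\top .$$

Here $\Theta$ is block diagonal with blocks in $\mathbb R^{d_b\times h}$, and $A(x)$ is a symmetric block diagonal matrix of order $D=\sum_b d_b$. We say that $\Theta$ has *full rank* if $P\succ0$. When $h\ge\max_b d_b$, a random initialization with a density has full rank almost surely.

The model is *harmonic* if $\operatorname{tr}A(x)=0$ for all $x$, or equivalently if its Laplacian in the weights vanishes. Our two main examples are:

- the centered network, with one block and $A(x)=xx^\top-\|x\|^2I/d$;
- the squared linear model $\langle u^2-v^2,x\rangle$, with $\Theta=\operatorname{diag}(u,v)$ and $A(x)=\operatorname{diag}(x,-x)$.

Two-layer linear networks and bilinear networks $\sum_j\langle u_j,x\rangle\langle v_j,x\rangle$ are also harmonic.

### 2.1 Setting: Continual Classification

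**Learning setup.** Samples $(x_i,y_i)_{i\in[n]}$ with $y_i=\pm1$ are divided into $M$ tasks. Put

$$A_i=y_iA(x_i),\qquad a_i(\Theta)=\langle A_i,\Theta\Theta^\top\rangle,\qquad R=\max_i\|A_i\|_{\rm op}.$$

The feasible set of task $m$ is $\mathcal C_m=\{\Theta: a_i(\Theta)\ge1\text{ for all } i \text{ in task } m\}$.

**Assumption (joint separability).** The set $\mathcal C^\star=\bigcap_m\mathcal C_m$ is nonempty. We fix $\Theta^\star\in\mathcal C^\star$ and write $P^\star=\Theta^\star\Theta^{\star\top}$ and $B=\|\Theta^\star\|^2$.

**Learning algorithm.** We study the projection algorithm of Schliserman et al. (2026), started from an arbitrary $\Theta_0$. Given an ordering $\tau:\mathbb N\to[M]$,

$$\Theta_t\in\operatorname*{argmin}_{\Theta\in\mathcal C_{\tau(t)}}\|\Theta-\Theta_{t-1}\|,\qquad \Delta_t=\Theta_t-\Theta_{t-1},\qquad P_t=\Theta_t\Theta_t^\top .$$

An ordering is *recurrent* if every task appears infinitely often. The *cyclic* ordering repeats $1,\dots,M$, and the *random* ordering is i.i.d. uniform.

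**Metrics.** We measure distances to the feasible sets, and the forgetting $F_m(\Theta)=\max_{i\text{ in task }m}[1-a_i(\Theta)]_+$. A value $F_m>1$ means that a training point is misclassified.

### 2.2 Fundamental Result: Every Projection Increases the Volume

**Theorem 1 (Volume law).** *Consider a harmonic model with $\Theta_0$ of full rank. Every projection is unique and has the form $\Theta_t=(I-G_t)^{-1}\Theta_{t-1}$, where $G_t$ is symmetric and traceless, with largest eigenvalue $\gamma_t\in[0,1)$. Moreover,*

$$\log\det P_t\ \ge\ \log\det P_{t-1}+\gamma_t^2,\tag{2}$$

$$\|\Theta_t\|^2+\|\Delta_t\|^2\ \le\ \|\Theta_{t-1}\|^2+2B\gamma_t.\tag{3}$$

A nonzero traceless matrix has a positive eigenvalue. So the volume $\det P_t$ increases strictly whenever the learner moves, and the iterates cannot cycle. Comparing the growth of the volume with that of the norm gives a rate.

**Corollary 2 (Global rate).** *In the setting of Theorem 1, let $\alpha^2=(\det P_0)^{1/D}$. For every ordering and every $k\ge1$,*

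$$\|\Theta_k\|^2+\sum_{t=1}^k\operatorname{dist}^2(\Theta_{t-1},\mathcal C_{\tau(t)})\ \le\ \|\Theta_0\|^2+2B\sqrt{kD\log\frac{\|\Theta_0\|^2+2kB}{D\alpha^2}} .$$

Under the random ordering, the expected squared distance to a feasible set, averaged over tasks and time, is therefore $O(\sqrt{\log k/k})$. A small initialization scale $\alpha$ costs only a logarithm.

**Comparison to prior work.** Analyses of linear models track the distance to a solution. Its usual substitute in reparametrized models is a Bregman divergence, whose existence is tied to commutativity (Li et al., 2022). The matrices $A(x)$ of the network (1) do not commute. The volume requires no commutativity and does not refer to a solution.

Gradient flow in a harmonic model *conserves* the volume, by Liouville's formula. Related conservation laws are used to analyze single-task training (e.g., Zhang and Peyré, 2026). The strict gain in (2) is a second-order effect of taking an exact projection.

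**Proof sketch.** The optimality conditions give $\Theta_{t-1}=(I-G_t)\Theta_t$, with $G_t$ a combination of the $A_i$. Comparing $\Theta_t$ with its rotations shows that $I-G_t\succ0$. The eigenvalues of $I-G_t$ are thus positive with mean one, so their product is at most one. Appendix A gives the details.

## 3 Convergence Analysis from a Volume Perspective

### 3.1 Challenges: Missing Volume and Unbounded Weights

The volume law can fail to give convergence in two ways. First, it may not apply: the volume is zero when $h<d$, and it can shrink when the model is not harmonic. Section 3.2 shows that both obstructions are real.

Second, the weights may grow. Up to logarithms, Corollary 2 permits norms of order $k^{1/4}$ and steps of order $k^{-1/4}$. Forgetting is bounded by their product, which need not vanish. Section 3.3 addresses this.

### 3.2 Lower Bound: Forgetting Can Be Robustly Catastrophic

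**Theorem 3 (Robust catastrophic forgetting).** *Consider the network (1) with $d\ge3$ and $0<c<1/2$. Suppose that $h<d$ or $c\ne1/d$. For every $\varrho>0$ there is a nonempty open set of datasets, each jointly separable by a single neuron, on which the cyclic ordering gives*

$$\max_m F_m(\Theta_t)>1\qquad\text{for all }t\ge1,$$

*for every $\|\Theta_0\|\le\varrho$ and every choice among nonunique projections. Three tasks suffice. If $h<d$, two tasks suffice and the conclusion holds for every ordering.*

**Proof sketch.** We first choose a closed orbit of linear updates, and then find data that realize it. The data make each point of the orbit a sharp corner of its feasible set. All nearby starting points project onto that corner, up to a rotation of the neurons, so the orbit survives perturbations. See Appendix B.

**Remark (Why three tasks appear).** Two distinct full-rank points cannot be projections of each other. The corresponding matrices $I-G_1$ and $I-G_2$ would be positive definite inverses, so $G_1+G_2\preceq0$. Joint separability gives $\langle G_1+G_2,P^\star\rangle>0$, a contradiction. Baillon et al. (2012) found a related gap between two and three sets for convex projections.

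### 3.3 Upper Bounds via Global Convergence Analysis

**Theorem 4 (Convergence or divergence).** *Consider a harmonic model, a full-rank initialization, and any ordering. Either $\|\Theta_t\|\to\infty$, or $\sum_t\|\Delta_t\|<\infty$ and the limit lies in every feasible set that is visited infinitely often. In the second case, convergence is geometric under the cyclic ordering, and almost surely geometric under the random ordering.*

**Theorem 5 (Global convergence).** *Let $\Theta_0$ have full rank, and suppose that one of the following holds:*

*(a) the model is the squared linear model;*

*(b) the model is the centered network with $h\ge d$, and $(x_1,\dots,x_n)$ lies outside a Lebesgue null set that does not depend on the labels, tasks, ordering, or initialization.*

*Then the iterates are bounded. Under every recurrent ordering they converge to a point of $\mathcal C^\star$, with the rates of Theorem 4 for the cyclic and random orderings.*

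*In case (a), let $p_0$ and $p^\star$ be the diagonals of $P_0$ and $P^\star$, and put $K_0=\sum_j\big(p_{0,j}-p_j^\star+p_j^\star\log(p_j^\star/p_{0,j})\big)$. Then, for every ordering,*

$$\sum_{t=1}^\infty F_{\tau(t)}(\Theta_{t-1})^2\le 8R^2K_0(K_0+B).\tag{4}$$

**Remark (The known counterexample is unstable).** Alternate between the two tasks of Schliserman et al. (2026), but start every weight at $\pm\alpha$ instead of zero. By (4), their forgetting level of $1.5$ is attained only $O(\log^2(1/\alpha))$ times as $\alpha\downarrow0$. Under an initialization with a density, forgetting tends to zero almost surely.

**Proof sketch.** Appendix C proceeds in three steps.

1. **Small forgetting is absorbing.** A nearby point with spare margin attracts the iterates as it would in a convex problem. If the norm does not diverge, the volume law forces $G_t\to0$, and the iterates reach this regime.
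2. **Nondegenerate data prevent divergence.** At a large norm, the tasks split into nearly solved ones and badly violated ones. The former increase the squared norm by at most a constant in total. A single visit to one of the latter removes that increase.
3. **Almost all data are nondegenerate.** This is a Sard-type argument that uses harmonicity once more.

For case (a), we replace the last two steps by a relative entropy potential. That device is classical for multiplicative updates (Littlestone, 1988), and has been used for Hellinger projections (Eggermont and LaRiccia, 1998) and squared parametrizations (Amid and Warmuth, 2020).

## 4 Extension: Continual Regression in Quadratic Models

**Notational adjustments.** Labels are now real, $A_i=A(x_i)$, and $\mathcal C_m$ is defined by the equations $f(x_i;\Theta)=y_i$ for $i$ in task $m$. We still assume $\mathcal C^\star\neq\varnothing$.

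**Theorem 6 (Global convergence in regression).** *Theorem 1 and Corollary 2 hold for regression. Under the hypotheses of Theorem 5, cyclic projections converge geometrically to a point of $\mathcal C^\star$.*

Equality constraints leave no spare margin, so Appendix D uses a different local argument. Corollary 2 supplies a time at which that argument applies.

## 5 Discussion

**Forgetting as a source of progress.** In a harmonic model, each correction of a forgotten task permanently enlarges the volume of the neurons. A bounded network can afford only a finite total enlargement, so the corrections must die out.

**Convexity is not enough.** For $h\ge d$, the matrices $P_t$ undergo metric projections onto *convex* sets in the Bures–Wasserstein distance (Bhatia et al., 2019). Theorem 3 shows that cyclic projections onto three intersecting convex sets can fail robustly in this geometry.

**Limitations.** The constants in our geometric rates are not explicit, and we do not bound the number of samples in Theorem 3. We do not know whether the divergent alternative of Theorem 4 ever occurs. Excluding it would remove the null set from Theorem 5 and cover bilinear networks as well. Our lower bound for wide uncentered networks uses the cyclic ordering, and leaves the random ordering open.

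## Appendix A: Proofs for Section 2

Suppose that $\Delta=\Theta^+-\Theta=G\Theta^+$ with $G$ symmetric. Put $P^+=\Theta^+\Theta^{+\top}$ and $\Lambda=\langle G,P^+\rangle$. For any $Z$, expanding with $E=Z-\Theta^+$ gives

$$\|Z-\Theta\|^2=\|\Delta\|^2+\langle I-G,EE^\top\rangle+\langle G,ZZ^\top-P^+\rangle.\tag{5}$$

Taking $Z=0$ gives

$$\|\Theta^+\|^2+\|\Delta\|^2=\|\Theta\|^2+2\Lambda.\tag{6}$$

**Lemma A.1.** *In any quadratic model, let $\Theta^+$ be a projection of $\Theta$ onto $\mathcal C_m$. Then $\Delta=G\Theta^+$ with $G=\sum_i\lambda_iA_i$, where $\lambda_i\ge0$ and $i$ ranges over the samples of task $m$ with $a_i(\Theta^+)=1$. In particular,*

$$\Lambda=\sum_i\lambda_i\le\langle G,P^\star\rangle,\qquad\|G\|_{\rm op}\le R\Lambda.$$

*If $\Theta$ has full rank, then so does $\Theta^+$, we have $G\prec I$, and the projection is unique.*

*Proof.* Each active constraint satisfies $\langle\nabla a_i(\Theta^+),\Theta^+\rangle=2$. So the Mangasarian–Fromovitz condition holds, as observed by Schliserman et al. (2026), and the KKT conditions give $G$.

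Now let $\Theta=(I-G)\Theta^+$ have full rank. Then $I-G$ is invertible and $\Theta^+$ has full rank. The point $\Theta^+O$ is feasible for every block diagonal orthogonal $O$, so $\operatorname{tr}(\Theta^\top\Theta^+O)$ is maximal at $O=I$. Thus the trace of $\Theta^\top\Theta^+$ equals its nuclear norm, which means

$$\Theta^{+\top}(I-G)\Theta^+=\Theta^\top\Theta^+\succeq0 .$$

Hence $I-G\succ0$. The last term of (5) is nonnegative for $Z\in\mathcal C_m$, which proves uniqueness. ∎

We write $G_t$ and $\Lambda_t$ for these quantities at step $t$.

**Proof of Theorem 1.** Apply Lemma A.1 inductively. The eigenvalues $g_j$ of $G_t$ are less than one and sum to zero. Since $-g-\log(1-g)\ge[g]_+^2/2$ for $g<1$,

$$\log\frac{\det P_t}{\det P_{t-1}}=2\sum_j\big(-g_j-\log(1-g_j)\big)\ge\gamma_t^2.$$

Inequality (3) follows from (6) and $\Lambda_t\le\langle G_t,P^\star\rangle\le B\gamma_t$. ∎

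**Proof of Corollary 2.** By (3), $\|\Theta_k\|^2\le\|\Theta_0\|^2+2kB$. By (2) and the AM–GM inequality,

$$\sum_{t\le k}\gamma_t^2\le\log\frac{\det P_k}{\det P_0}\le D\log\frac{\|\Theta_0\|^2+2kB}{D\alpha^2}.$$

Now sum (3) and bound $\sum_{t\le k}\gamma_t$ by Cauchy–Schwarz. ∎

## Appendix B: Proofs for Section 3.2

Define the self-adjoint map $L(S)=S-c\operatorname{tr}(S)I$ on symmetric matrices, so that $f_c(x;\Theta)=x^\top L(\Theta\Theta^\top)x$. It fixes traceless matrices, and it is invertible unless $c=1/d$.

The separating neuron will be a multiple of the first basis vector $e$. Put

$$q^\star(x)=x^\top L(ee^\top)x,\qquad\omega=\sqrt{(1-c)/c}>1.$$

Then $q^\star(e+\omega u)=0$ for every unit vector $u\perp e$.

### B.1 Which Constraints Can Be Realized by Data

Call $Q\succeq0$ *admissible* if the form $q(x)=x^\top L(Q)x$ satisfies

$$q(e\pm\omega u_1)>0>q(e\pm\omega u_2)$$

for some unit vectors $u_1,u_2\perp e$ and all choices of signs. This condition is open and invariant under positive scaling. It holds for $Q=ww^\top$ with $0\ne w\perp e$, because $d\geq 3$ and $q(e+\omega u)=\omega^2\langle u,w\rangle^2-\|w\|^2$.

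Let $\mathcal K(Q)$ be the convex cone generated by the matrices $yxx^\top$ with $y=\pm1$, $yq(x)>0$, and $yq^\star(x)>0$.

**Lemma B.1.** *If $Q$ is admissible, the dual cone of $\mathcal K(Q)$ is $\{aL(Q)+bL(ee^\top):a,b\ge0\}$.*

*Proof.* One inclusion is immediate. For the other, let $q'$ be the quadratic form of a matrix in the dual cone. Then $q'\ge0$ where $q,q^\star>0$, and $q'\le0$ where $q,q^\star<0$.

Call a common zero of $q$ and $q^\star$ *transversal* if their gradients there are independent. Near such a point, $(q,q^\star)$ takes all small values in $\mathbb R^2$. So $q'$ vanishes at every transversal zero.

Let $u$ run over the great circle through $u_1$ and $u_2$. Then $q(e+\omega u)$ is a trigonometric polynomial of degree at most two with four sign changes. It therefore has four simple zeros. These are transversal, since $q^\star$ vanishes along the circle and has nonzero gradient there.

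Put $a=q'(e+\omega u_1)/q(e+\omega u_1)$. The polynomial $q'-aq$ has five zeros on the circle, so it vanishes on the whole circle. The same holds, with the same $a$, when $u_2$ varies in an open subset of the unit sphere of $e^\perp$. By analyticity, $q'-aq$ vanishes at $e+\omega u$ for every unit $u\perp e$.

Comparing $u$ with $-u$ shows that $q'-aq$ has no cross terms between $e$ and $e^\perp$, and is isotropic on $e^\perp$. Hence $q'-aq=bq^\star$ for some $b$. The sign condition near a transversal zero gives $a,b\ge0$. ∎

### B.2 From Closed Orbits to Robust Failure

A *trap* is a sequence $U_0,\dots,U_M\in\mathbb R^{d\times h}$ of matrices of rank $\min\{d,h\}$ such that, writing $Q_m=U_mU_m^\top$, we have $Q_0=Q_M$ and the following hold for each $m\in[M]$.

- **(T1)** There is $G_m\prec I$ in the range of $L$ with $U_{m-1}=(I-G_m)U_m$, $\langle G_m,Q_m\rangle>0$, and $e^\top G_me>0$.
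- **(T2)** There is $G'_m\preceq I$ in the range of $L$ with $G_m'U_m=U_m$ and $e^\top G'_me>0$.
- **(T3)** $Q_m$ is admissible, and $L(Q_{m-1})$ is not a nonnegative combination of $L(Q_m)$ and $L(ee^\top)$.

**Lemma B.2.** *Suppose that $h<d$ or $c\neq1/d$. If a trap exists, the conclusion of Theorem 3 holds with $M$ tasks. If $M=2$, it holds for every ordering.*

*Proof.* **Step 1: The data.** Write $G_m=L(H)$ and $G_m'=L(H')$. Both $H$ and $H'$ have positive inner product with $L(Q_m)$ and with $L(ee^\top)$. By Lemma B.1, they lie in the interior of $\mathcal K(Q_m)$. Choose finitely many generators $y_ix_ix_i^\top$ whose cone still contains both in its interior.

By (T3) and Lemma B.1, we can add a generator whose inner product with $L(Q_{m-1})$ is negative. Rescale each $x_i$ so that $a_i(U_m)=1$. These samples form task $m$. One of them is misclassified by $U_{m-1}$, and a large multiple of the neuron $e$ separates all tasks.

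For $Z\in\mathcal C_m$, the matrix $W=L(ZZ^\top-Q_m)$ has nonnegative inner product with every chosen generator. Hence $\langle H,W\rangle$ and $\langle H',W\rangle$ are at least a positive constant times $\|W\|$.

Also, $\|ZZ^\top-Q_m\|=O(\|W\|)$. For $c\ne1/d$, this holds because $L$ is invertible. For $h<d$, it holds because every singular $P\succeq0$ satisfies $P=L(P)-\lambda_{\min}(L(P))I$. Thus, for some $\mu>0$ and all $Z\in\mathcal C_m$,

$$\min\big\{\langle G_m,ZZ^\top-Q_m\rangle,\ \langle G'_m,ZZ^\top-Q_m\rangle\big\}\ge\mu\|ZZ^\top-Q_m\|.\tag{7}$$

**Step 2: Exact landing.** Let $\mathcal O_m=\{Z:ZZ^\top=Q_m\}$, the compact orbit of $U_m$ under right multiplication by orthogonal matrices. By (T2) and (7), every $Z\in\mathcal C_m$ satisfies

$$\|Z\|^2\ge\langle G'_m,ZZ^\top\rangle\ge\|U_m\|^2+\mu\|ZZ^\top-Q_m\|.$$

So all projections of the origin onto $\mathcal C_m$ lie in $\mathcal O_m$.

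We claim the same for all points sufficiently close to $\mathcal O_{m-1}$. Otherwise, after rotating, there are $Y_j\to U_{m-1}$ with projections $Z_j\notin\mathcal O_m$. By (5) and (7), $U_m$ is the unique projection of $U_{m-1}$, so $Z_j\to U_m$.

Let $V_j$ be a nearest point of $\mathcal O_m$ to $Z_j$, and put $E_j=Z_j-V_j\neq0$. The map $Z\mapsto ZZ^\top$ has constant rank near the maximal-rank matrix $U_m$. The constant rank theorem gives $\|Z_jZ_j^\top-Q_m\|\ge\mu'\|E_j\|$ for some $\mu'>0$ and all large $j$. Since $V_j$ is feasible,

$$
\begin{aligned}
0&\ge\|Z_j-Y_j\|^2-\|V_j-Y_j\|^2\\
&=\langle I-G_m,E_jE_j^\top\rangle+\langle G_m,Z_jZ_j^\top-Q_m\rangle+2\langle E_j,(I-G_m)V_j-Y_j\rangle\\
&\ge(\mu\mu'-o(1))\|E_j\|.
\end{aligned}
$$

This contradiction proves the claim.

We can therefore fix compact neighborhoods $\mathcal N_m$ of $\mathcal O_m$, with $\mathcal N_0=\mathcal N_M$, such that every point of $\mathcal N_{m-1}$ misclassifies a sample of task $m$ and has all its projections onto $\mathcal C_m$ in $\mathcal O_m$.

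**Step 3: Perturbation.** We claim that, for some $r>0$ and all sufficiently close datasets, projection onto task $m$ maps $\mathcal N_{m-1}\cup\{\|\Theta\|\le r\}$ into $\mathcal N_m$.

If not, there are datasets tending to ours, points $Y_j\to Y\in\mathcal N_{m-1}\cup\{0\}$, and corresponding projections $Z_j\notin\mathcal N_m$. For every $Z\in\mathcal C_m$ and $\eta>0$, the point $(1+\eta)Z$ is eventually feasible for the perturbed task. So $(Z_j)$ is bounded, and its limit points are projections of $Y$ onto $\mathcal C_m$. These lie in $\mathcal O_m$, a contradiction.

Misclassification on the sets $\mathcal N_m$ and separation by the neuron $e$ also persist under small perturbations. Thus, for $\|\Theta_0\|\le r$, the cyclic iterates satisfy $\Theta_t\in\mathcal N_{\tau(t)}$ and misclassify a sample at every $t\ge1$. For $M=2$ this holds for any ordering, since repeating a task does not move the iterate.

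Finally, multiplying all inputs by $r/\varrho$ dilates the dynamics by $\varrho/r$. ∎

### B.3 Proof of Theorem 3

It remains to construct traps.

**Case $h<d$.** Let $w=(0,6,3,0,\dots,0)$, and choose a unit vector $z\perp w$ with $\langle z,e\rangle^2=1/(5d)$. For small $\eta>0$, put

$$T_2=\operatorname{diag}\big(1-\eta,\tfrac32,\tfrac12+\eta,1,\dots,1\big),\qquad T_1=T_2^{-1}-\beta zz^\top,\qquad\beta=\operatorname{tr}T_2^{-1}-d.$$

Both matrices $G_m=I-T_m$ are traceless, and $e^\top G_2e=\eta>0$. Choose $U_1$ of rank $h$, with columns in $z^\perp$, close to $(w,0,\dots,0)$. Set $U_0=U_2=T_2^{-1}U_1$. Then $U_0=T_1U_1$ and $U_1=T_2U_2$.

The remaining parts of (T1) and (T3) follow from open conditions. We check these at $\eta=0$ and $U_1=(w,0,\dots,0)$. There $\beta=2/3$, and the nonzero column of $U_2$ is $w'=(0,4,6,0,\dots,0)$.

- $T_2\succ0$, and $T_1\succ0$ because $\beta z^\top T_2z<1$.
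- $e^\top G_1e=\beta\langle z,e\rangle^2>0$.
- $\langle G_1,Q_1\rangle=\langle w,w-w'\rangle=3$ and $\langle G_2,Q_2\rangle=\langle w',w'-w\rangle=10$.
- $Q_1$ and $Q_2$ are admissible, and $Q_1,Q_2,ee^\top,I$ are linearly independent.

For (T2), let $z_1=z$ and $z_2=T_2z/\|T_2z\|$. Then $z_m^\top U_m=0$ and $\langle z_m,e\rangle^2\le4/(5d)$. So the traceless matrices $G'_m=I-d\,z_mz_m^\top$ satisfy (T2).

**Case $h\ge d$ and $c\ne1/d$.** Consider the positive definite matrices

$$S_1=\frac14\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad S_2=\frac14\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad S_3=\begin{pmatrix}1/2&0\\0&512\end{pmatrix}.$$

Their product

$$S_1S_2S_3=\begin{pmatrix}3/32&-32\\1/32&0\end{pmatrix}$$

has determinant one and trace in $(-2,2)$. It therefore equals $VOV^{-1}$ for a rotation $O$ and a real invertible $V$. Put $\Sigma_3=VV^\top$ and $\Sigma_{m-1}=S_m\Sigma_mS_m$. Then $\Sigma_0=\Sigma_3$.

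For large $\nu$, let $\nu_m=\nu-\operatorname{tr}\Sigma_m$ and

$$Q_m=\operatorname{diag}(\Sigma_m,\nu_m,I_{d-3}),\qquad I-G_m=\operatorname{diag}\big(S_m,\sqrt{\nu_{m-1}/\nu_m},I_{d-3}\big).$$

Set $U_3=(Q_3^{1/2},0)$ and $U_{m-1}=(I-G_m)U_m$, so that $U_mU_m^\top=Q_m$. All the $U_m$ have equal norms. Hence

$$\langle G_m,Q_m\rangle=\tfrac12\|U_m-U_{m-1}\|^2>0,\qquad e^\top G_me=\tfrac12.$$

As $L$ is invertible, (T1) holds, and (T2) holds with $G'_m=I$.

As $\nu\to\infty$, we have $Q_m/\nu\to e_3e_3^\top$, where $e_3$ is the third basis vector. So $Q_m$ is admissible for large $\nu$. Finally, suppose that $Q_{m-1}=aQ_m+b\,ee^\top$ with $a,b\ge0$. Then $S_m\Sigma_mS_m\succeq a\Sigma_m$. Testing this on an eigenvector of $S_m$ with eigenvalue at most $1/2$ gives $a\le1/4$. But the third diagonal entry gives $a=\nu_{m-1}/\nu_m\to1$. So (T3) holds for large $\nu$. ∎

## Appendix C: Proofs for Section 3.3

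### C.1 Small Forgetting Is Absorbing

For $S\subseteq[M]$, an *$S$-run* is a finite or infinite sequence of consecutive steps that use only tasks in $S$.

**Lemma C.1.** *Suppose that $a_i(Z)\ge1+s$ for all samples of the tasks in $S$, where $s>0$, and let $8Rr^2\le s$. An $S$-run that starts within distance $r$ of $Z$ stays within that distance, and satisfies*

$$\sum_t\Lambda_t\le\frac{2r^2}{s}\le\frac1{4R}.$$

*Proof.* Suppose that $\|\Theta_{t-1}-Z\|\le r$. Since $Z$ is feasible, $\|\Delta_t\|\le r$, so $E=Z-\Theta_t$ has norm at most $2r$. By (5),

$$\|\Theta_{t-1}-Z\|^2\ge\|E\|^2-4Rr^2\Lambda_t+s\Lambda_t\ge\|\Theta_t-Z\|^2+\tfrac s2\Lambda_t .$$

Both claims follow by induction and summation. ∎

**Lemma C.2.** *Let $\rho=\|\Theta\|$. If $F_m(\Theta)\le\varphi\le\min\{1/4,\,1/(16R\rho^2)\}$ for all $m\in S$, then every $S$-run from $\Theta$ has total length at most $8R\rho^3\varphi$.*

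*Proof.* The case $\varphi=0$ is trivial. Otherwise, $Z=\sqrt{1+4\varphi}\,\Theta$ has margins at least $(1+4\varphi)(1-\varphi)\ge1+2\varphi$ on the tasks in $S$. Apply Lemma C.1 with $s=2\varphi$ and $r=2\varphi\rho$. It gives $\|\Theta_t\|\le2\rho$ and $\sum_t\Lambda_t\le4\varphi\rho^2$. Now use $\|\Delta_t\|\le R\Lambda_t\|\Theta_t\|$. ∎

### C.2 Proof of Theorem 4

Suppose that $\|\Theta_t\|\not\to\infty$, and let $\bar\Theta$ be a limit point. The sequence $\det P_t$ is nondecreasing and has a bounded subsequence, so (2) gives $\gamma_t\to0$. Tracelessness gives $\|G_t\|_{\rm op}\le D\gamma_t\to0$.

Let $S=\{m:\bar\Theta\in\mathcal C_m\}$. Choose $\eta>0$ such that $\operatorname{dist}(\bar\Theta,\mathcal C_m)>2\eta$ for $m\notin S$. Since $\Delta_t=G_t(I-G_t)^{-1}\Theta_{t-1}$, for all large $t$ we have

$$\|\Theta_{t-1}-\bar\Theta\|\le\eta\ \Longrightarrow\ \|\Delta_t\|\le\eta\ \Longrightarrow\ \tau(t)\in S.$$

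By Lemma C.2, we can choose a late iterate within distance $\eta/2$ of $\bar\Theta$ from which every $S$-run has length at most $\eta/2$. By induction, the entire remaining trajectory is an $S$-run. It has finite length, so it converges to $\bar\Theta$. Every task that appears infinitely often belongs to $S$.

For the rates, suppose that the ordering is recurrent, and let $\ell_t=\sum_{s>t}\|\Delta_s\|$. Apply Lemma C.2 with $S=[M]$. Since the $a_i$ are Lipschitz on bounded sets, there is $C>1$ such that

$$\ell_t\le C\max_m\operatorname{dist}(\Theta_t,\mathcal C_m)\qquad\text{for all large }t.$$

Under the cyclic ordering, this maximum is at most $\ell_t-\ell_{t+M}$. Hence $\ell_{t+M}\le(1-1/C)\ell_t$.

Under the random ordering, $\ell_{t+1}\le(1-1/C)\ell_t$ whenever $\tau(t+1)$ is the first index attaining the maximum. Each such event has conditional probability $1/M$ given the past, so almost surely these events have frequency $1/M$. Thus $\ell_t$ decays geometrically. ∎

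### C.3 Nondegenerate Data Prevent Divergence

Call the data *nondegenerate* if, for every $\Theta\ne0$,

$$G\in\operatorname{span}\{A(x_i):f(x_i;\Theta)=0\}\ \text{ and }\ G\Theta=0\quad\Longrightarrow\quad G=0.$$

This condition depends only on the inputs.

**Lemma C.3.** *In a harmonic model with nondegenerate data, the iterates from a full-rank initialization are bounded, uniformly over all orderings.*

*Proof.* By joint separability, no convex combination of the $A_i$ is zero. So for each unit $\Theta$, the convex hull of $\{A_i\Theta:a_i(\Theta)=0\}$ misses the origin. Separation and compactness give $\sigma\in(0,R]$ such that every unit $\Theta$ admits a unit $Y$ with

$$\langle A_i\Theta,Y\rangle\ge\sigma\quad\text{whenever }|a_i(\Theta)|\le\sigma.\tag{8}$$

Put $\kappa=24R/\sigma$ and $\varepsilon_j=\kappa^{-j}\sigma^2/(32R)$. Choose $\rho_0$ such that

$$\sigma\rho_0^2\ge2,\qquad(4\varepsilon_{M+1}\rho_0/\sigma)^2\ge2B+\frac1{2R}.$$

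Let $\Theta$ be an iterate of norm $\rho\ge\rho_0$. Among the $M+1$ disjoint intervals $(\varepsilon_j,\kappa\varepsilon_j]$ with $j\in[M+1]$, one contains none of the $M$ numbers $F_m(\Theta)/\rho^2$. Call it $(\varepsilon,\kappa\varepsilon]$, and set

$$S=\{m:F_m(\Theta)\le\varepsilon\rho^2\},\qquad\eta=\frac{2\varepsilon}{\sigma},\qquad Z=\Theta+\eta\rho Y,$$

where $Y$ is given by (8) at $\Theta/\rho$. Note that $\varepsilon\le\sigma/32$, $\eta\le\sigma/(16R)$, and $8R\eta^2\le\varepsilon$. We will also use

$$|a_i(\Theta+E)-a_i(\Theta)|\le3R\rho\|E\|\qquad\text{for }\|E\|\le\rho.\tag{9}$$

**Tasks in $S$.** Let $i$ be a sample of a task in $S$. If $|a_i(\Theta)|\le\sigma\rho^2$, then (8) gives

$$a_i(Z)\ge1+(-\varepsilon+2\eta\sigma-R\eta^2)\rho^2\ge1+\varepsilon\rho^2.$$

Otherwise $a_i(\Theta)>\sigma\rho^2$, because $a_i(\Theta)\ge1-\varepsilon\rho^2$. Then (9) gives $a_i(Z)\ge\frac{13}{16}\sigma\rho^2\ge1+\varepsilon\rho^2$.

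So Lemma C.1 applies with $s=\varepsilon\rho^2$ and $r=\eta\rho$. Together with (6), it shows that every $S$-run from $\Theta$ satisfies

$$\|\Theta_t-\Theta\|\le2\eta\rho,\qquad\|\Theta_t\|^2\le\rho^2+\frac1{2R}.$$

**The first task outside $S$.** Suppose that it is visited at time $t$. Then $F_{\tau(t)}(\Theta)>\kappa\varepsilon\rho^2=12R\eta\rho^2$. By (9), $\|\Theta_t-\Theta\|>4\eta\rho$, and hence $\|\Delta_t\|>2\eta\rho$. Now (3) gives

$$\|\Theta_t\|^2\le\rho^2+\frac1{2R}+2B-4\eta^2\rho^2\le\rho^2.$$

**Conclusion.** From any iterate of norm at least $\rho_0$, the squared norm rises by at most $1/(2R)$ until it returns to its starting value or below, if it ever does. From an iterate of smaller norm, one step reaches squared norm at most $\rho_0^2+2B$. Therefore

$$\sup_t\|\Theta_t\|^2\le\max\{\|\Theta_0\|^2,\ \rho_0^2+2B\}+\frac1{2R}.\qquad∎$$

### C.4 Almost All Data Are Nondegenerate

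We use four standard facts about semialgebraic sets (van den Dries, 1998). They are closed under projection. Those of positive measure have interior points. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

**Lemma C.4.** *For the centered network, almost every $(x_1,\dots,x_n)$ is nondegenerate.*

*Proof.* For $J\subseteq[n]$, let $\mathcal B_J$ be the set of inputs for which there are $\Theta\ne0$ and nonzero numbers $(\mu_i)_{i\in J}$ with

$$f(x_i;\Theta)=0\ \ (i\in J),\qquad G=\sum_{i\in J}\mu_iA(x_i)\ne0,\qquad G\Theta=0.$$

Every degenerate input belongs to some $\mathcal B_J$, and each $\mathcal B_J$ is semialgebraic. Suppose that one of them has positive measure. Then on some nonempty open set of inputs, we can choose $\Theta$ and $\mu$ as $C^1$ functions of the inputs.

Let $W=P-(\operatorname{tr}P/d)I$, so that $f(x;\Theta)=x^\top Wx$. Differentiating $f(x_i;\Theta)=0$ in an arbitrary direction $(\dot x_1,\dots,\dot x_n)$ gives

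$$\langle Wx_i,\dot x_i\rangle+\langle A(x_i)\Theta,\dot\Theta\rangle=0\qquad(i\in J).$$

Multiply by $\mu_i$ and sum. Since $G\Theta=0$, we obtain $\sum_{i\in J}\mu_i\langle Wx_i,\dot x_i\rangle=0$ for all directions. Hence $Wx_i=0$ for each $i\in J$.

Thus $Px_i=(\operatorname{tr}P/d)x_i$ with $\operatorname{tr}P>0$. As $GP=0$, this gives $Gx_i=0$ for each $i\in J$. Finally, $G$ is traceless, so

$$\|G\|^2=\sum_{i\in J}\mu_i\langle G,A(x_i)\rangle=\sum_{i\in J}\mu_i\,x_i^\top Gx_i=0.$$

This contradicts $G\ne0$. ∎

Nondegeneracy is unchanged when individual inputs are rescaled. So it also holds for almost all inputs on a sphere.

### C.5 Proof of Theorem 5

By Theorem 4, convergence follows from boundedness. In case (b), boundedness follows from Lemmas C.3 and C.4.

In case (a), let $p_t$ be the diagonal of $P_t$, and define

$$K_t=\sum_j\Big(p_{t,j}-p_j^\star+p_j^\star\log\frac{p_j^\star}{p_{t,j}}\Big)\ge0,$$

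with $0\log0=0$. Writing $G_t=\operatorname{diag}(g)$, we have $p_{t-1,j}=(1-g_j)^2p_{t,j}$. By (6),

$$
\begin{aligned}
K_t-K_{t-1}&=2\Lambda_t-\|\Delta_t\|^2+2\sum_jp_j^\star\log(1-g_j)\\
&\le2\Lambda_t-\|\Delta_t\|^2-2\langle G_t,P^\star\rangle\ \le\ -\|\Delta_t\|^2 .
\end{aligned}
$$

So $\sum_t\|\Delta_t\|^2\le K_0$. Each summand of $K_t$ is at least $p_{t,j}/2-p_j^\star$, which gives $\|\Theta_t\|^2\le2(K_0+B)$. Inequality (4) now follows from

$$F_{\tau(t)}(\Theta_{t-1})\le R\|\Delta_t\|\big(\|\Theta_t\|+\|\Theta_{t-1}\|\big).\qquad∎$$

## Appendix D: Proofs for Section 4

**The volume law.** Let $\Theta$ have full rank, and let $\Theta^+$ be a projection onto $\mathcal C_m$. We first show that $\Theta^+$ has full rank. For block diagonal $Q\succeq0$, the orthogonal Procrustes formula gives

$$\min_{ZZ^\top=Q}\|Z-\Theta\|^2=\operatorname{tr}P+\operatorname{tr}Q-2\operatorname{tr}\big(P^{1/2}QP^{1/2}\big)^{1/2}.$$

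By harmonicity, $P^++\varepsilon I$ satisfies the same constraints as $P^+$. If $P^+$ were singular, this replacement would change the right side by at most $D\varepsilon-2\sqrt{\varepsilon\lambda_{\min}(P)}$. That is negative for small $\varepsilon>0$, contradicting optimality.

Discard redundant equations, so that the remaining $A_i$ of the task are linearly independent. Their gradients $2A_i\Theta^+$ are then independent. Lagrange multipliers give $\Delta=G\Theta^+$, with $G$ in the span of these $A_i$.

For $Z\in\mathcal C_m$, the last term of (5) now vanishes. In particular, $\Lambda=\langle G,P^\star\rangle$. The proof that $G\prec I$, the proofs of Theorem 1 and Corollary 2, and the boundedness argument for case (a) carry over unchanged.

**A time at which all tasks are nearly solved.** By Corollary 2, there are cycles of arbitrarily small total length. So there are times $t_j$ with $\max_m\operatorname{dist}(\Theta_{t_j},\mathcal C_m)\to0$.

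Let $\rho_j=\|\Theta_{t_j}\|$, which is at least $\sqrt D\alpha$ by (2). Pass to a subsequence along which $\Theta_{t_j}/\rho_j\to\bar\Theta$ and $\rho_j\to\rho\in(0,\infty]$. There are two possibilities.

- If $\rho<\infty$, then $\bar\Theta$ has full rank, by (2).
- If $\rho=\infty$, then we are in case (b), and $f(x_i;\bar\Theta)=0$ for all $i$. The data are nondegenerate by Lemma C.4.

In both cases, $G\mapsto G\bar\Theta$ is injective on $\mathcal A=\operatorname{span}\{A_i:i\in[n]\}$.

**Local convergence after rescaling.** Choose samples whose matrices form a basis of $\mathcal A$, and let $\Psi(\Theta)$ be the vector of outputs on these samples. Then $\Psi$ is a submersion at $\bar\Theta$, and $\mathcal C^\star$ is one of its fibers. By the implicit function theorem,

$$\operatorname{dist}(\Theta,\Psi^{-1}(b))=O(\|\Psi(\Theta)-b\|),$$

uniformly for $\Theta$ near $\bar\Theta$ and $b$ near $\Psi(\bar\Theta)$.

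Divide the trajectory by $\rho_j$ and the labels by $\rho_j^2$. This preserves the dynamics, and the rescaled labels of the chosen samples tend to $\Psi(\bar\Theta)$. So there are a ball $\mathcal U$ around $\bar\Theta$ and a constant $\kappa\geq1$, independent of $j$ for large $j$, such that on $\mathcal U$ the rescaled problem satisfies

$$\operatorname{dist}(\Theta,\mathcal C^\star)\le\kappa\max_m\operatorname{dist}(\Theta,\mathcal C_m),\qquad\|G\|_{\rm op}\le\kappa\|G\Theta\|\quad(G\in\mathcal A).$$

Write $\delta_t=\operatorname{dist}(\Theta_t,\mathcal C^\star)$. We always have $\|\Delta_t\|\le\delta_{t-1}$ and $\delta_t\le2\delta_{t-1}$. Apply (5) with $Z$ a nearest point of $\mathcal C^\star$ to $\Theta_{t-1}$. While the iterates lie in $\mathcal U$, this gives

$$\delta_t^2\le\delta_{t-1}^2-\|\Delta_t\|^2+4\kappa\delta_{t-1}^3 .$$

The next $M$ steps visit every task, so $\sum_{s=t+1}^{t+M}\|\Delta_s\|^2\ge\delta_t^2/(M\kappa^2)$. Consequently,

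$$\delta_{t+M}^2\le\Big(1-\frac1{2M\kappa^2}\Big)\delta_t^2$$

whenever $\delta_t$ is below a threshold that depends only on $M$ and $\kappa$.

The path after time $t_j$ therefore has length $O(\delta_{t_j})$ up to its first exit from $\mathcal U$. Since $\delta_{t_j}\to0$ and the rescaled starting points tend to $\bar\Theta$, no exit occurs for large $j$. Fixing one such $j$ proves geometric convergence to a point of $\mathcal C^\star$, and completes the proof of Theorem 6. ∎
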